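\documentclass[pra, onecolumn, nofootinbib]{revtex4-2}

\usepackage{amsmath, amsfonts, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{A Short Proof of the Bounds on Measured Quantum Umlaut Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlations seen by measuring one copy at a time can be weaker than those seen by joint measurements. Kim, Ji, and Jeong quantified this loss for quantum umlaut information $U$. They showed that its measured version $U^M$ is faithful, monotone under local channels, and below $U$ by at most the logarithm of the number of distinct nonzero eigenvalues of the state. Their argument rests on quantum data processing, the pinching inequality, and operator monotonicity of the logarithm. We give a short, self-contained proof that uses none of these and applies directly to states of any rank. Both bounds come from one scalar function whose slope at the origin records the relative entropy lost in a measurement. The Cauchy--Schwarz inequality and the maximum modulus principle give one bound, and Jensen's inequality gives the other. We also recover the state-dependent gap bound and the equality condition without variational formulas or the Golden--Thompson inequality.
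\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Deciding whether two quantum systems are correlated is a statistical task, and its reliability depends on which measurements are allowed. When many copies can be measured together, one of the optimal error exponents is the quantum umlaut information $U$ of Girardi et al.~\cite{Girardi}, a minimum of the Umegaki relative entropy $D$ over product states. To obtain a quantity accessible one copy at a time, Kim, Ji, and Jeong~\cite{KJJ} used the measured relative entropy $D_M$~\cite{Donald,HiaiPetz} in place of $D$. Their main theorem states that the resulting quantity $U^M$ keeps the basic properties of $U$ and approximates it up to an explicit spectral term.

The difficulty of that theorem lies in the two-sided comparison
\begin{equation}\label{eq:intro}
D_M(\tau\Vert\omega)\le D(\tau\Vert\omega)\le D_M(\tau\Vert\omega)+\log|\spec(\omega)|,
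\end{equation}
which they quote from Berta, Brand\~ao, and Hirche~\cite{BBH}. There the left inequality is taken from the data-processing theorem~\cite{Lindblad75}. The right one goes back to Hiai and Petz~\cite{HiaiPetz}, and is obtained from Hayashi's pinching inequality~\cite{Hayashi} through operator monotonicity of the logarithm.

Several short proofs of data processing could be inserted into this chain. They use operator convexity and the relative modular operator~\cite{NielsenPetz}, an integral of resolvents of left and right multiplications~\cite{Ruskai}, or Frenkel's integral formula~\cite{Frenkel,YoeliGour}. Each first establishes a representation of $D$, and each leaves the right inequality to a separate argument. Another approach uses analytic functions on a strip~\cite{Lieb,Wilde,Junge}. The work closest to ours is that of Yang~\cite{Yang}, who expresses the relative entropy lost under a channel, for full-rank states, as a Poisson integral of a scalar function on $0\le\re z\le1/2$.

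Here we obtain all of Eq.~\eqref{eq:intro} from one finite sum of exponentials. For a measurement $\{M_y\}$ with outcome distributions $p$ and $q$, it is
\begin{equation}\label{eq:intro-F}
F(z)=\sum_y\Big(\frac{p_y}{q_y}\Big)^{z}\Tr\!\left[\tau^{1-z}M_y\,\omega^{z}\right].
\end{equation}
It satisfies $F(0)=1$, and $-F'(0)$ is the relative entropy lost in the measurement. Just to the right of the origin $|F|\le1$, so the loss is nonnegative. For a suitable eigenbasis measurement, $F$ is a moment generating function with $F(-1)\le|\spec(\omega)|$, so the loss is at most $\log|\spec(\omega)|$. No integral representation, operator monotone or operator convex function, tensor power, or approximation by invertible states is needed.

The statements we prove are known, and so are some of the ingredients. Up to complex conjugation, $F$ is Yang's function for a measurement channel, and its bounds on the two edges of the strip are contained in Ref.~\cite{Yang} for full-rank states. The eigenbasis measurement is that of Hiai and Petz, and the weights in our Jensen step are those of Nussbaum and Szko\l a~\cite{NS}. The use of $\tau^{1/2}$ to produce orthonormal vectors is familiar from proofs of the Groenewold--Lindblad inequality~\cite{Lindblad72}, which offers another route to the spectral bound. Our contribution is the reduction of the whole comparison to $F$. The maximum principle replaces the Poisson integral, the value at $z=-1$ replaces the pinching argument, and the value at $z=1/2$ decides when equality holds.

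Section~\ref{sec:foundations} states the results and reduces the main theorem to Eq.~\eqref{eq:intro}, which is proved in Sec.~\ref{sec:comparison}. Section~\ref{sec:conclusion} compares the tools used. The appendices treat the equality condition and the state-dependent bound, and are not needed for the main theorem.

\section{Theoretical foundations}
\label{sec:foundations}

\subsection{Relative entropies}

We work in finite dimensions with natural logarithms. Powers and logarithms of a positive semidefinite operator are taken on its support, and likewise $0^z:=0$ for every $z\in\mathbb C$. Thus $\omega^z$ is entire in $z$, and $\omega^0$ is the projection onto $\supp\omega$. We write $|\spec(\omega)|$ for the number of distinct nonzero eigenvalues of $\omega$.

The Umegaki relative entropy of two states is $D(\tau\Vert\omega)=\Tr[\tau(\log\tau-\log\omega)]$ if $\supp\tau\subseteq\supp\omega$, and $+\infty$ otherwise. The measured relative entropy is
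\begin{equation}\label{eq:DM}
D_M(\tau\Vert\omega):=\sup_{\{M_y\}}\KL(p\Vert q),\qquad p_y=\Tr[\tau M_y],\quad q_y=\Tr[\omega M_y],
\end{equation}
where $\KL(p\Vert q)=\sum_yp_y\log(p_y/q_y)$ and $\{M_y\}$ ranges over POVMs. Finitely many outcomes suffice, because on a general outcome space $\KL$ is the supremum of its values on finite partitions.

\subsection{Measured quantum umlaut information}

\begin{definition}[Umlaut information and its measured version~\cite{Girardi,KJJ}]
For a state $\rho_{AB}$ with marginal $\rho_A$, set
\begin{equation}
U(A;B)_\rho:=\min_{\sigma_B}D(\rho_A\otimes\sigma_B\Vert\rho_{AB}),\qquad
U^M(A;B)_\rho:=\min_{\sigma_B}D_M(\rho_A\otimes\sigma_B\Vert\rho_{AB}),
\end{equation}
where $\sigma_B$ ranges over the states of $B$.
\end{definition}

Both minima are attained, since both objectives are lower semicontinuous on a compact set. The first is continuous on the closed set where it is finite, and the second is a supremum of lower semicontinuous functions.

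\begin{theorem}[Relation between $U^M$ and $U$~\cite{KJJ}]
\label{thm:main}
Let $\rho_{AB}$ be a bipartite state of any rank. Then:
\begin{enumerate}
\item $U^M(A;B)_\rho\ge0$, and equality holds exactly when $\rho_{AB}=\rho_A\otimes\rho_B$;
\item $U^M(A;B)_\rho$ and $U(A;B)_\rho$ are either both finite or both infinite;
\item local channels do not increase $U^M$, and local unitaries leave it unchanged;
\item as inequalities in $[0,\infty]$,
\begin{equation}\label{eq:main}
U^M(A;B)_\rho\le U(A;B)_\rho\le U^M(A;B)_\rho+\log|\spec(\rho_{AB})|.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The classical divergence is nonnegative and vanishes only for $p=q$. If $\tau\ne\omega$, measuring in an eigenbasis of $\tau-\omega$ gives $p\ne q$. Hence $D_M(\tau\Vert\omega)\ge0$, with equality exactly for $\tau=\omega$. It follows that $U^M\ge0$, with equality exactly when $\rho_{AB}=\rho_A\otimes\sigma_B$ for some $\sigma_B$. Tracing out $A$ then gives $\sigma_B=\rho_B$, which proves statement~1.

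Let $\Lambda=\Phi_A\otimes\Psi_B$ be a product of channels. The first marginal of $\Lambda(\rho_{AB})$ is $\Phi(\rho_A)$, and measuring $\{M_y\}$ after $\Lambda$ amounts to measuring the POVM $\{\Lambda^\dagger(M_y)\}$ before it. For every $\sigma_B$, therefore,
\begin{equation}
U^M(A;B)_{\Lambda(\rho)}\le D_M\big(\Phi(\rho_A)\otimes\Psi(\sigma_B)\,\big\Vert\,\Lambda(\rho_{AB})\big)\le D_M(\rho_A\otimes\sigma_B\Vert\rho_{AB}).
\end{equation}
Minimizing over $\sigma_B$ gives monotonicity. Applying it to a local unitary and to its inverse completes statement~3.

As in Ref.~\cite{KJJ}, statement~4 follows by setting $\tau=\rho_A\otimes\sigma_B$ and $\omega=\rho_{AB}$ in Eq.~\eqref{eq:intro} and minimizing over $\sigma_B$. We prove Eq.~\eqref{eq:intro} in Lemma~\ref{lem:comparison} below. Statement~2 is a consequence of statement~4.
\end{proof}

For full-rank states, Kim, Ji, and Jeong refine the theorem using the explicit minimizer found by Girardi et al. We include this refinement together with the formula for the minimizer. Below, $S$ is the von Neumann entropy.

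\begin{proposition}[State-dependent bound and equality~\cite{Girardi,KJJ}]
\label{prop:gap}
For $\rho_{AB}\succ0$, define
\begin{equation}
\begin{aligned}
X_B&:=\Tr_A[(\rho_A\otimes I_B)\log\rho_{AB}],&\qquad
\tau^\star&:=\rho_A\otimes\frac{e^{X_B}}{\Tr e^{X_B}},\\
H^\star&:=\log\tau^\star-\log\rho_{AB},&
\Gamma_\rho&:=\log\Tr[\rho_{AB}e^{H^\star}].
\end{aligned}
\end{equation}
Then $U(A;B)_\rho=-S(\rho_A)-\log\Tr e^{X_B}$, and $\tau^\star$ is the unique optimal product state for $U$. Moreover,
\begin{equation}\label{eq:gap}
0\le U(A;B)_\rho-U^M(A;B)_\rho\le\min\big\{U(A;B)_\rho,\ \log|\spec(\rho_{AB})|,\ \Gamma_\rho\big\},
\end{equation}
and $U^M(A;B)_\rho=U(A;B)_\rho$ if and only if $[\rho_{AB},\tau^\star]=0$.
\end{proposition}

The bound by $\Gamma_\rho$ is Jensen's inequality for a measurement in an eigenbasis of $H^\star$. The equality condition holds because a measurement without loss makes $F$ constant. Complete proofs are in Appendices~\ref{app:equality} and~\ref{app:gap}.

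\section{Comparison of the relative entropies}
\label{sec:comparison}

In this section we prove Eq.~\eqref{eq:intro} from the definitions. We use the maximum modulus principle in its usual form for a strip: an entire function $F$ that is bounded on $0\le\re z\le1/2$, and satisfies $|F|\le1$ on both edges, satisfies $|F|\le1$ on the whole strip.\footnote{Apply the principle to $F(z)/(1+\varepsilon z)$ on tall rectangles, and let $\varepsilon\downarrow0$.}

\begin{lemma}[Two-sided comparison]
\label{lem:comparison}
For all states $\tau$ and $\omega$,
\begin{equation}
D_M(\tau\Vert\omega)\le D(\tau\Vert\omega)\le D_M(\tau\Vert\omega)+\log|\spec(\omega)|.
\end{equation}
\end{lemma}

\begin{proof}
If $\supp\tau\not\subseteq\supp\omega$, the measurement $\{\omega^0,I-\omega^0\}$ shows that $D_M=\infty=D$. We may thus assume $\omega^0\tau=\tau$, so that $p_y>0$ implies $q_y>0$ for every POVM. Put $r_y=p_y/q_y$, with $r_y=0$ when $p_y=0$, and define
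\begin{equation}\label{eq:F}
F(z):=\sum_yr_y^{\,z}\Tr\!\left[\tau^{1-z}M_y\,\omega^{z}\right].
\end{equation}
This is a finite linear combination of exponentials $e^{\lambda z}$ with real $\lambda$, so it is entire and bounded on vertical strips. Since $\sum_yM_y=I$, and $\tau M_y=0$ whenever $p_y=0$, the product rule gives
\begin{equation}\label{eq:slope}
F(0)=1,\qquad
F'(0)=\KL(p\Vert q)-\Tr[\tau\log\tau]+\Tr[\tau\log\omega]=\KL(p\Vert q)-D(\tau\Vert\omega).
\end{equation}

\emph{Left inequality.} For $z=s+it$, write $F(z)=\sum_y\Tr[A_y^\dagger B_y]$ with
\begin{equation}
A_y=M_y^{1/2}\tau^{1/2+it},\qquad B_y=r_y^{\,z}M_y^{1/2}\omega^{z}\tau^{1/2-s}.
\end{equation}
As $\sum_y\Tr[A_y^\dagger A_y]=1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
|F(z)|^2\le\sum_yr_y^{2s}\Tr\!\left[M_y\,\omega^{z}\tau^{1-2s}\omega^{\bar z}\right].
\end{equation}
For $s=0$, the right side is at most $\Tr[\omega^{it}\tau\omega^{-it}]=1$. For $s=1/2$, it is at most $\sum_yr_yq_y=1$, because $\tau^0\le I$. The maximum modulus principle now gives
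\begin{equation}\label{eq:strip}
|F(z)|\le1=F(0)\qquad(0\le\re z\le1/2).
\end{equation}
The real number $F'(0)$ is therefore nonpositive. By Eq.~\eqref{eq:slope}, $\KL(p\Vert q)\le D(\tau\Vert\omega)$ for every POVM.

\emph{Right inequality.} In each eigenspace of $\omega$, choose an orthonormal basis that diagonalizes the compression of $\tau$ to that eigenspace. Measure in the resulting basis $\{e_y\}$, so that $\omega e_y=q_ye_y$. With the spectral decomposition $\tau=\sum_ja_j|u_j\rangle\langle u_j|$, and with sums restricted to $p_y>0$ and $a_j>0$,
\begin{equation}\label{eq:mgf}
F(z)=\sum_yp_y^{\,z}\langle e_y|\tau^{1-z}|e_y\rangle=\sum_{j,y}a_j|\langle u_j|e_y\rangle|^2\Big(\frac{p_y}{a_j}\Big)^{z}.
\end{equation}
The weights $a_j|\langle u_j|e_y\rangle|^2$ sum to $F(0)=1$. Jensen's inequality for the exponential thus gives
\begin{equation}\label{eq:jensen}
e^{-F'(0)}\le F(-1)=\sum_y\langle f_y|\tau|f_y\rangle,\qquad f_y:=p_y^{-1/2}\tau^{1/2}e_y.
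\end{equation}
If $e_y$ and $e_{y'}$ lie in the same eigenspace of $\omega$, then $\langle f_y|f_{y'}\rangle=\langle e_y|\tau|e_{y'}\rangle/\sqrt{p_yp_{y'}}=\delta_{yy'}$. Each eigenspace therefore contributes at most $\Tr\tau=1$ to the last sum, and the kernel of $\omega$ contributes no terms. Hence $F(-1)\le|\spec(\omega)|$, and Eq.~\eqref{eq:slope} gives $D(\tau\Vert\omega)\le\KL(p\Vert q)+\log|\spec(\omega)|$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Concluding remarks}
\label{sec:conclusion}

We have derived the relation between $U^M$ and $U$ from the behavior of one scalar function on the two sides of the origin. The only facts about matrices used in Lemma~\ref{lem:comparison} are the spectral theorem and the cyclicity and positivity of the trace. Table~\ref{tab:tools} lists the results on which the original proofs depend, directly or through their references, next to the steps that replace them.

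\begin{table}[h]
\centering
\caption{Tools behind Theorem~\ref{thm:main} (first two rows) and Proposition~\ref{prop:gap} (last two rows).}
\label{tab:tools}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Refs.~\cite{KJJ,BBH,BFT} & This paper\\
\midrule
$D_M\le D$ & quantum data processing & $|F|\le1$ on the strip\\
$D\le D_M+\log|\spec|$ & pinching inequality, operator monotonicity & $F(-1)\le|\spec|$\\
$0\le U-U^M\le\Gamma_\rho$ & variational formula, Golden--Thompson & scalar Jensen inequality\\
Equality condition & operator Jensen, equality in Golden--Thompson & $F(1/2)=1$\\
\bottomrule
\end{tabular}
\end{table}

Part of the economy comes from proving only what the theorem requires. Lemma~\ref{lem:comparison} concerns measurements, whereas the data-processing proofs cited in the introduction cover all channels, and Yang's identity also evaluates the loss exactly. The further results of Ref.~\cite{KJJ} on quadratic stability and on channels are deduced there from Theorem~\ref{thm:main} and Proposition~\ref{prop:gap}, and those deductions apply unchanged.

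\begin{thebibliography}{99}

\bibitem{Girardi} F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, and L. Lami, Quantum umlaut information, arXiv:2503.21479 (2025).

\bibitem{KJJ} B. Kim, D. Ji, and K. Jeong, Estimation of quantum umlaut information, arXiv:2610.41282 (2026).

\bibitem{Donald} M. J. Donald, On the relative entropy, Commun. Math. Phys. \textbf{105}, 13 (1986).

\bibitem{HiaiPetz} F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, Commun. Math. Phys. \textbf{143}, 99 (1991).

\bibitem{BBH} M. Berta, F. G. S. L. Brand\~ao, and C. Hirche, On composite quantum hypothesis testing, Commun. Math. Phys. \textbf{385}, 55 (2021), arXiv:1709.07268.

\bibitem{Lindblad75} G. Lindblad, Completely positive maps and entropy inequalities, Commun. Math. Phys. \textbf{40}, 147 (1975).

\bibitem{Hayashi} M. Hayashi, Optimal sequence of POVMs in the sense of Stein's lemma in quantum hypothesis testing, arXiv:quant-ph/0107004 (2001).

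\bibitem{NielsenPetz} M. A. Nielsen and D. Petz, A simple proof of the strong subadditivity inequality, Quantum Inf. Comput. \textbf{5}, 507 (2005), arXiv:quant-ph/0408130.

\bibitem{Ruskai} M. B. Ruskai, Another short and elementary proof of strong subadditivity of quantum entropy, Rep. Math. Phys. \textbf{60}, 1 (2007), arXiv:quant-ph/0604206.

\bibitem{Frenkel} P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum \textbf{7}, 1102 (2023).

\bibitem{YoeliGour} G. Yoeli and G. Gour, A half-page proof of Frenkel's integral formula, arXiv:2612.06196 (2026).

\bibitem{Lieb} E. H. Lieb, Convex trace functions and the Wigner--Yanase--Dyson conjecture, Adv. Math. \textbf{11}, 267 (1973).

\bibitem{Wilde} M. M. Wilde, Recoverability in quantum information theory, Proc. R. Soc. A \textbf{471}, 20150338 (2015), arXiv:1505.04661.

\bibitem{Junge} M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, Universal recovery maps and approximate sufficiency of quantum relative entropy, Ann. Henri Poincar\'e \textbf{19}, 2955 (2018), arXiv:1509.07127.

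\bibitem{Yang} T.-H. Yang, Quantum data processing equality, arXiv:2609.33815 (2026).

\bibitem{NS} M. Nussbaum and A. Szko\l a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{Lindblad72} G. Lindblad, An entropy inequality for quantum measurements, Commun. Math. Phys. \textbf{28}, 245 (1972).

\bibitem{BFT} M. Berta, O. Fawzi, and M. Tomamichel, On variational expressions for quantum relative entropies, Lett. Math. Phys. \textbf{107}, 2239 (2017), arXiv:1512.02615.

\bibitem{Petz} D. Petz, Sufficient subalgebras and the relative entropy of states of a von Neumann algebra, Commun. Math. Phys. \textbf{105}, 123 (1986).

\bibitem{FuchsCaves} C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, Open Syst. Inf. Dyn. \textbf{3}, 345 (1995).

\end{thebibliography}

\appendix

\section{Equality in Lemma~\ref{lem:comparison}}
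\label{app:equality}

For full-rank states, the following criterion is due to Petz~\cite{Petz} for projective measurements and to Berta, Fawzi, and Tomamichel~\cite{BFT} for POVMs. The proof below needs no rank assumption. Its last step parallels the analysis of measurements attaining the fidelity by Fuchs and Caves~\cite{FuchsCaves}.

\begin{lemma}[Equality forces commutation]
\label{lem:equality}
If $D_M(\tau\Vert\omega)=D(\tau\Vert\omega)<\infty$, then $[\tau,\omega]=0$.
\end{lemma}

\begin{proof}
We first check that an optimal POVM exists. Finiteness gives $\tau\le C\omega$ for some $C$. Hence $g(M)=\Tr[\tau M]\log(\Tr[\tau M]/\Tr[\omega M])$, read as $0$ when $\Tr[\tau M]=0$, is continuous and positively homogeneous on operators $M\ge0$. By homogeneity, the values $\KL(p\Vert q)=\sum_yg(M_y)$ are exactly the numbers $v$ for which $(I,v)$ lies in the convex hull of $\{(M,g(M)):M\ge0,\ \Tr M=\Tr I\}$. In finite dimensions the convex hull of a compact set is compact, so there is a largest such $v$.

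For an optimal POVM, Eq.~\eqref{eq:slope} gives $F'(0)=0$. If $F$ were not constant, then $F(z)=1+cz^m+O(z^{m+1})$ with $c\ne0$ and $m\ge2$. Since $m\ge2$, some $\theta\in(-\pi/2,\pi/2)$ satisfies $\re(ce^{im\theta})>0$. Then $\re F(\varepsilon e^{i\theta})>1$ for small $\varepsilon>0$, contrary to Eq.~\eqref{eq:strip}. Thus $F\equiv1$, and in the Hilbert--Schmidt norm
\begin{equation}
\sum_y\left\Vert M_y^{1/2}\big(\tau^{1/2}-r_y^{1/2}\omega^{1/2}\big)\right\Vert_2^2=2-2\re F(1/2)=0.
\end{equation}
Each operator inside the norm vanishes. Multiplying it on the left by $M_y^{1/2}$ and summing over $y$ gives $\tau^{1/2}=R\,\omega^{1/2}$, where $R=\sum_yr_y^{1/2}M_y$ is Hermitian. Therefore $\omega^{1/2}\tau^{1/2}=\omega^{1/2}R\,\omega^{1/2}$ is Hermitian. This means that $\omega^{1/2}$ and $\tau^{1/2}$ commute, and so do their squares.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}
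\label{app:gap}

\begin{proof}
Write $\rho=\rho_{AB}$, and let $\tau=\rho_A\otimes\sigma_B$ with $\sigma_B$ arbitrary. As observed in Ref.~\cite{KJJ}, the mean of $H^\star$ does not depend on $\sigma_B$. Indeed, $\Tr[\tau\log\rho]=\Tr[\sigma_BX_B]$, so
\begin{equation}\label{eq:constant}
\Tr[\tau H^\star]=-S(\rho_A)-\log\Tr e^{X_B}=:u,\qquad D(\tau\Vert\rho)=D(\tau\Vert\tau^\star)+u.
\end{equation}
By Lemma~\ref{lem:comparison}, $D(\tau\Vert\tau^\star)\ge D_M(\tau\Vert\tau^\star)>0$ unless $\tau=\tau^\star$. Hence $U=u$, and $\tau^\star$ is the unique optimizer.

Now measure $\tau$ and $\rho$ in an eigenbasis of $H^\star$, with eigenvalues $h_y$ and outcome distributions $p$ and $q$. Equation~\eqref{eq:constant} gives $U=\sum_yp_yh_y$, so Jensen's inequality yields
\begin{equation}
U-D_M(\tau\Vert\rho)\le U-\KL(p\Vert q)=\sum_{y:\,p_y>0}p_y\log\frac{q_ye^{h_y}}{p_y}\le\log\sum_yq_ye^{h_y}=\Gamma_\rho.
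\end{equation}
Choosing $\sigma_B$ optimal for $U^M$ gives $U-U^M\le\Gamma_\rho$. Theorem~\ref{thm:main} supplies the other bounds in Eq.~\eqref{eq:gap}. In particular, $\Gamma_\rho\ge0$.

If $[\rho,\tau^\star]=0$, then $\Gamma_\rho=\log\Tr\tau^\star=0$, and so $U^M=U$. Conversely, if $U^M=U$, every inequality in the chain $U^M\le D_M(\tau^\star\Vert\rho)\le D(\tau^\star\Vert\rho)=U$ is an equality. Lemma~\ref{lem:equality} then gives $[\rho,\tau^\star]=0$.
\end{proof}

\end{document}
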